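\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Conf}{Conf}
\DeclareMathOperator{\Mono}{Mono}

\begin{document}

\title[The minimal width of holomorphic neural networks]{The minimal width of holomorphic neural networks:\\ {\small Half a neuron per output}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68T07, 41A30, 32E30, 32Q56}
\keywords{Minimal width, deep narrow network, holomorphic neural network, augmented neural ODE, Oka principle}

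\begin{abstract}
We study how narrow a deep neural network with holomorphic activation can be if it is to approximate every holomorphic map from $\C^n$ to $\C^m$ on compact sets. For $n\le m\le 2n$ and every non-affine activation, we prove that the minimal width is $n+\lfloor m/2\rfloor$ or $n+\lfloor m/2\rfloor+1$. It is exactly the larger value if the activation is injective, and also if its derivative has no zeros and $m$ is odd. For $m>2n$ it is $m$. In particular, self-maps of $\C^n$ require width about $3n/2$, where earlier methods leave the range from $n$ to $2n$ open.

We also find the exact minimal state dimension of holomorphic augmented neural ODEs for $m\geq n$. Our lower bound is witnessed by a single cubic map and holds for all continuous activations.
\end{abstract}

\maketitle

\section{Introduction}

In a number of problems in scientific computing, the unknown is a vector of holomorphic functions. Networks with complex weights and a holomorphic activation satisfy the Cauchy--Riemann equations by construction, and they have been used for this reason in linear elasticity \cite{CHEA}, for minimal surfaces \cite{SC} and for transforms of high-dimensional stochastic processes \cite{Wang}. With an entire non-polynomial activation, sufficiently wide networks approximate the same functions as complex polynomials \cite{PW}. We ask how much width is needed when the depth is unrestricted.

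Let $\Omega\subseteq\C$ be open, connected and non-empty, and let $\sigma:\Omega\to\C$ be continuous. A \emph{network} is a map
\begin{equation}\label{eq network}
N=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0,\qquad L\geq 1,
\end{equation}
where $A_\ell:\C^{d_\ell}\to\C^{d_{\ell+1}}$ is complex affine, $d_0=n$, $d_{L+1}=m$, and $\sigma$ acts on each coordinate. Its \emph{width} is $\max\{d_1,\dots,d_L\}$. It is \emph{defined on} a set $K\subset\C^n$ if all arguments of $\sigma$ lie in $\Omega$ for inputs in $K$. This convention admits activations with poles, such as $\tanh$. For compact $K$ and continuous $f:K\to\C^m$ we set
\[
\dist_w(f,K)=\inf\Big\{\sup_K|f-N| \;:\; N\text{ is a network of width at most $w$ defined on }K\Big\}.
\]
An entire map $f$ is \emph{approximable with width $w$} if $\dist_w(f,K)=0$ for every compact $K$. The \emph{minimal width} $w_\sigma(n,m)$ is the least $w$ with which every entire map $\C^n\to\C^m$ is approximable. By the Oka--Weil theorem, this width also suffices for maps which are only holomorphic near a polynomially convex compact set. Two estimates are familiar.

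\begin{enumerate}
\item The first layer must not discard an input direction, and the last must reach every output direction. This gives the lower bound $\max\{n,m\}$, as in \cite{Cai}.
\item A network can store its input in $n$ neurons while it accumulates the output in $m$ others. This gives upper bounds of the form $n+m+O(1)$, as in \cite{KL,PW,GJM}.
\end{enumerate}
For $m=n$ the two estimates differ by a factor of two. Our main result shows that neither has the right leading term.

\begin{theorem}\label{theorem main}
Let $\sigma:\Omega\to\C$ be holomorphic and not affine. If $m>2n$, then $w_\sigma(n,m)=m$. If $n\le m\le 2n$, then
\[
n+\left\lfloor \frac m2\right\rfloor\;\le\; w_\sigma(n,m)\;\le\; n+\left\lfloor \frac m2\right\rfloor+1,
\]
and the upper bound is the exact value in each of the following cases:
\begin{itemize}
\item[(a)] $\sigma$ is injective;
\item[(b)] $\sigma'$ has no zeros and $m$ is odd.
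\end{itemize}
\end{theorem}

Case (a) covers $1/z$ on $\C\setminus\{0\}$ and several standard activations on their strips of holomorphy: $\tanh$ on $|\mathrm{Im}\,z|<\pi/2$, and the logistic sigmoid and softplus on $|\mathrm{Im}\,z|<\pi$. Case (b) covers $\exp$ on $\C$, as well as $\tanh$ and the sigmoid on the complement of their poles. For polynomial activations, $\sin$ and GELU, the theorem leaves an uncertainty of one neuron.

The proof has three ingredients. The first says that embeddings can be approximated without any spare neurons. By a \emph{proper embedding} we mean a proper injective holomorphic map whose differential is injective everywhere.

\begin{theorem}\label{theorem flows}
Let $\sigma$ be holomorphic and not affine, and let $w\geq2$. Every proper embedding $F:\C^n\to\C^w$ is approximable with width $w$.
\end{theorem}

It therefore suffices to complete the target $f$ to an embedding $(f,g)$ and to drop $g$ in the last layer. The graph of $f$ does this with $n$ additional coordinates. The second ingredient shows that about $n-m/2$ are enough. Here and below, a property is \emph{generic} if it holds on a non-empty Zariski open set.

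\begin{theorem}\label{theorem lift}
Let $n\le m$ and $d\geq2$, and let $f:\C^n\to\C^m$ be a generic polynomial map of degree at most $d$.
\begin{enumerate}
\item If $m>2n$, then $f$ is a proper embedding.
\item If $m\le2n$ and $q=n-\lceil m/2\rceil+1$, then there is an entire map $g:\C^n\to\C^q$ such that $(f,g)$ is a proper embedding.
\end{enumerate}
\end{theorem}

The value of $q$ can be understood as follows. The map $g$ must separate the pairs $x\neq y$ with $f(x)=f(y)$. These pairs form a variety of complex dimension $2n-m$, so a generic $g$ would need $2n-m+1$ components. However, an affine variety has the homotopy type of a complex of half its real dimension, and a carefully chosen $g$ needs only half as many. The third ingredient shows that networks cannot save more than one further neuron by any other mechanism.

\begin{theorem}\label{theorem lower}
Let $1\le m\le 2n$. There are a polynomial map $f:\C^n\to\C^m$ of degree at most three, a closed ball $K\subset \C^n$ and $\eps>0$ with the following property. For every continuous activation $\sigma$, every network $N$ defined on $K$ with $\sup_K|f-N|<\eps$ has width at least $n+\lfloor m/2\rfloor$. Its width is at least $n+\lfloor m/2\rfloor+1$ if $\sigma$ is injective, or if $\sigma$ is holomorphic, $\sigma'$ has no zeros and $m$ is odd.
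\end{theorem}

These statements imply Theorem \ref{theorem main}. Indeed, an entire map is a locally uniform limit of generic polynomial maps, and $m+q=n+\lfloor m/2\rfloor+1\geq 2$. Theorems \ref{theorem flows} and \ref{theorem lift} thus give the upper bounds, and Theorem \ref{theorem lower} gives the lower bounds for $m\le2n$. For $m>2n$, note that a limit of networks of width less than $m$ takes values in an affine hyperplane, which the map $x\mapsto(x_1,x_1^2,\dots,x_1^m)$ does not.

The minimal width of real networks has received much attention, see e.g.\ \cite{HS,KL,Cai,Hwang,CW}. Hwang \cite{Hwang} related it to the approximation of maps by projections of embeddings, a point of view which we adopt. Chu and Weinkove \cite{CW} recently showed that the minimal uniform width of ReLU networks is $n+m$ for $m\le n\in\{2,3,4,7,8\}$, and they note that it is unknown for most $(n,m)$. In the complex setting, Geuchen, Jahn and Matt \cite{GJM} treat continuous targets, which excludes holomorphic activations. Park and Wojtowytsch \cite{PW} show that width $n+2$ suffices for $m=1$ and entire non-polynomial $\sigma$. For holomorphic networks with $m=n$, we know of no earlier improvement on the leading term of either estimate above.

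Our tools come from complex geometry. Theorem \ref{theorem lift} follows the method by which Eliashberg and Gromov \cite{EG} and Sch\"urmann \cite{Sch} embedded Stein manifolds of dimension $n\geq 2$ into $\C^{\lfloor 3n/2\rfloor+1}$, and its case $m=n$ is essentially their construction. That dimension is optimal by examples of Forster \cite{Forster}, in which the obstruction lies in the topology of the manifold. Our domain is a ball, so the obstruction has to be found in the target map instead, and it has to survive layers which are not injective. Further attributions are given with the proofs.

\section{Proof of Theorem \ref{theorem flows}: Networks and flows}\label{section flows}

Throughout this section $\sigma$ is holomorphic and not affine, the width $w\geq2$ is fixed, and vector fields are entire maps $\C^w\to\C^w$. We extract Taylor coefficients of $\sigma$ by rescaling and take difference quotients inside a closed linear space, as is done for functions in \cite{KL,PW}. Here the linear space consists of vector fields. Generating vector fields by brackets and then integrating them is the scheme of Anders\'en and Lempert \cite{AL} and Forstneri\v c and Rosay \cite{FR}. See \cite{CLT,Cai} for related arguments with real networks.

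\subsection{The vector fields realized by networks}

Call a family $(G_h)_{0<h\le1}$ of entire self-maps of $\C^w$ \emph{admissible} if, on every compact set $K$, it is uniformly bounded and $\dist_w(G_h,K)=o(h)$ as $h\to0$. Admissibility is not affected by adding terms which are $O(h^2)$ on compact sets.

If $G_h$ and $G_h'$ are admissible, then so is $G'_h\circ G_h$. To see this, approximate $G_h$ on $K$, and approximate $G_h'$ on a ball which contains the $1$-neighbourhood of all the sets $G_h(K)$. The two networks compose to a network of width at most $w$. Its error is $o(h)$, because the maps $G'_h$ are uniformly Lipschitz on the ball by Cauchy's estimates. We define
\[
\G=\{Y:\text{the family }\id+hY\text{ is admissible}\}.
\]

\begin{lemma}\label{lemma euler}
Let $X:\C\times\C^w\to\C^w$ be entire with $X(t,\cdot)\in\G$ for all $t\in[0,1]$. Suppose that the solutions of $\dot z=X(t,z)$ which start in a compact set $K$ exist for $t\in[0,1]$. Then the time-one map $\Phi$ satisfies $\dist_w(\Phi,K)=0$.
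\end{lemma}

\begin{proof}
Let $B$ be a closed ball containing the $1$-neighbourhood of all these trajectories. The functions $t\mapsto h^{-1}\dist_w(\id+hX(t,\cdot),B)$ are Lipschitz on $[0,1]$ uniformly in $h$, and they tend to zero pointwise. Hence their suprema $r(h)$ tend to zero. For $h=1/J$ and $0\le j<J$, choose a network $N_j$ defined on $B$ which is within $h(r(h)+h)$ of $\id+hX(jh,\cdot)$.

Let $e_j$ be the uniform distance on $K$ between $N_{j-1}\circ\dots\circ N_0$ and the flow at time $jh$, with $e_0=0$. If $e_j\le1$, then $N_j$ can be applied, and
\[
e_{j+1}\le(1+\Lambda h)\,e_j+h\,(r(h)+Ch),
\]
where $\Lambda$ and $C$ depend only on $X$ and $B$. For small $h$, induction gives $e_j\le e^\Lambda(r(h)+Ch)\le1$ for all $j\le J$. In particular $e_J\to0$ as $J\to\infty$.
\end{proof}

\begin{lemma}\label{lemma fields}
Every entire vector field on $\C^w$ belongs to $\G$.
\end{lemma}

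\begin{proof}
{\bf Step 1.} Since $(\id+hY')\circ(\id+hY)=\id+h(Y+Y')+O(h^2)$, the set $\G$ is closed under addition. It is closed under locally uniform limits because
\[
\dist_w(\id+hY,K)\le\dist_w(\id+hY',K)+h\sup_K|Y-Y'|.
\]
Choose $z_*\in\Omega$ with $\sigma'(z_*)\neq0$ and $\sigma''(z_*)\neq0$. As the complex parameter $\eta$ tends to zero, a single neuron computes
\[
\frac{\sigma(z_*+\eta z)-\sigma(z_*)}{\eta\,\sigma'(z_*)}=z+\kappa\eta z^2+O(|\eta|^2),\qquad\kappa=\frac{\sigma''(z_*)}{2\sigma'(z_*)}\neq0,
\]
uniformly for bounded $z$. Taking $\eta=h^2$ in all coordinates shows that $0\in\G$. Thus the identity, and with it every affine self-map of $\C^w$, is approximable. Taking $\eta=ch/\kappa$ in the first coordinate instead shows that $c\,z_1^2\partial_1\in\G$ for every $c\neq0$. Consequently
\[
\LL=\{Y:cY\in\G\text{ for all }c\in\C\}
\]
is a closed complex vector space which contains $z_1^2\partial_1$.

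{\bf Step 2.} Let $\Phi$ be an automorphism of $\C^w$ such that $\Phi$ and $\Phi^{-1}$ are approximable. As constant families they are admissible, and
\[
\Phi\circ(\id+hY)\circ\Phi^{-1}=\id+h\,\Phi_*Y+O(h^2).
\]
Hence $\Phi_*\LL\subseteq\LL$. If a vector field $X$ generates a group $(\Phi_s)_{s\in\R}$ of such automorphisms, then
\begin{equation}\label{eq bracket}
[X,Y]=\lim_{s\to0}\frac{(\Phi_{-s})_*Y-Y}{s}\in\LL\qquad\text{for all }Y\in\LL.
\end{equation}
This applies to all affine vector fields $X$.

{\bf Step 3.} We claim that if $z_1^k\partial_1\in\LL$, then $\LL$ contains all homogeneous polynomial fields of degree $k$. By linear changes of variables and scaling, $\LL$ contains the field $\ell(z)^kv$ for each linear form $\ell$ and each vector $v$ with $\ell(v)\neq0$. The last condition can be dropped since $\LL$ is closed. The claim follows because the powers $\ell^k$ span the homogeneous polynomials of degree $k$.

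In particular, $\LL$ contains the homogeneous quadratic fields. Taking brackets with constant fields, we obtain those of degree one and zero as well. Moreover $z_1^2\partial_2\in\LL$, so the shears $z\mapsto(z_1,z_2+sz_1^2,z_3,\dots,z_w)$ are approximable by Lemma \ref{lemma euler}. Therefore \eqref{eq bracket} also holds for $X=z_1^2\partial_2$.

{\bf Step 4.} Suppose that $\LL$ contains the homogeneous fields of some degree $k\geq2$. Then it contains
\begin{align*}
Y_1&=[z_1^2\partial_2,\;z_1^{k-1}z_2\partial_1]=z_1^{k+1}\partial_1-2z_1^kz_2\partial_2,\\
Y_2&=\big[z_2\partial_1,\;[z_1^2\partial_2,\;z_1^{k-1}z_2\partial_2]\big]=(k+1)z_1^kz_2\partial_2-z_1^{k+1}\partial_1,
\end{align*}
and hence $(k+1)Y_1+2Y_2=(k-1)z_1^{k+1}\partial_1$. By Step 3 and induction, $\LL$ contains every polynomial field. Being closed, it contains every entire field.
\end{proof}

\subsection{Embeddings as time-one maps}

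\begin{proof}[Proof of Theorem \ref{theorem flows}]
After a translation, $F(0)=0$. The map $H(t,x)=F(tx)/t$ extends to an entire map on $\C\times\C^n$ with $H(0,x)=dF_0\,x$. Each $H(t,\cdot)$ is an injective immersion, and so is
\[
\widehat H:\C\times\C^n\to\C\times\C^w,\qquad\widehat H(t,x)=(t,H(t,x)).
\]
We check that $\widehat H$ is proper. Let $t_\nu\to t$ and $|x_\nu|\to\infty$. If $t\neq0$, then $|H(t_\nu,x_\nu)|\to\infty$ because $F$ is proper. For $t=0$, note that $|F(z)|\geq c\min\{|z|,1\}$ for some $c>0$, since $F$ is a proper embedding. Thus
\[
|H(t_\nu,x_\nu)|\geq c\min\{|x_\nu|,|t_\nu|^{-1}\}\to\infty.
\]

The image of $\widehat H$ is therefore a closed complex submanifold of $\C^{w+1}$. By Cartan's extension theorem, holomorphic functions on such a submanifold extend to entire functions. We obtain an entire map $X$ with
\[
X(t,H(t,x))=\partial_tH(t,x).
\]
The curves $t\mapsto H(t,x)$ solve $\dot z=X(t,z)$, so $F=\Phi\circ dF_0$, where $\Phi$ is the time-one map. Lemmas \ref{lemma euler} and \ref{lemma fields}, applied to the compact sets $dF_0(K)$, finish the proof.
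\end{proof}

\section{Proof of Theorem \ref{theorem lift}: Lifting to an embedding}\label{section lift}

\subsection{A primer on Oka manifolds}

A complex manifold $M$ is an \emph{Oka manifold} if every holomorphic map to $M$ from a neighbourhood of a compact convex set in any $\C^k$ can be approximated uniformly on that set by entire maps $\C^k\to M$. Products of Oka manifolds are Oka. So are complex homogeneous manifolds and complements in $\C^k$ of algebraic subvarieties of codimension at least two \cite[Chapter 5]{Fbook}. We need two examples.

\begin{enumerate}
\item The space $\Conf_r(\C^q)$ of $r$-tuples of distinct points in $\C^q$ is a vector space if $r\le1$. In general it is the complement of finitely many linear subspaces of complex codimension $q$, so it is $(2q-2)$-connected. It is Oka if $q\geq2$. It is also Oka if $r\le2$, being homogeneous under the affine group.
\item For $0\le i\le q$, the space $\Mono(i,q)$ of injective linear maps $\C^i\to\C^q$ is homogeneous, hence Oka. It is a point if $i=0$. It is homotopy equivalent to $U(q)/U(q-i)$ and therefore $2(q-i)$-connected.
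\end{enumerate}

The following existence theorem is a special case of \cite[Section 7]{F10}, where the Oka property is called CAP.

\begin{theorem*}[Stratified Oka principle]
Let $Z\to\C^m$ be a surjective holomorphic submersion. Let
\[
\C^m=Y_m\supseteq Y_{m-1}\supseteq\dots\supseteq Y_0\supseteq Y_{-1}=\emptyset
\]
be closed subvarieties such that each $Y_j\setminus Y_{j-1}$ is empty or smooth of pure dimension $j$. Suppose that over each connected component $S$ of each $Y_j\setminus Y_{j-1}$, the submersion is a holomorphic fibre bundle whose fibre $M_S$ is Oka and satisfies $\pi_k(M_S)=0$ for $k<\dim_\C S$. Then there is a holomorphic section $\C^m\to Z$.
\end{theorem*}

We also use some facts on general position, which are proved in Appendix \ref{appendix generic}. Dimensions are complex, and a set of negative dimension is empty.

\begin{lemma}\label{lemma generic}
Let $n\le m$ and $d\geq2$. A generic polynomial map $f:\C^n\to\C^m$ of degree at most $d$ has the following properties.
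\begin{enumerate}
\item It is proper and finite, and its fibres have at most $d^n$ points.
\item For $r\in\{2,3\}$, the $r$-tuples of distinct points with a common image form a set of dimension at most $rn-(r-1)m$.
\item For $1\le i\le n$, the set $\{x:\dim\ker df_x=i\}$ has dimension at most $n-i(m-n+i)$.
\end{enumerate}
\end{lemma}

\subsection{Construction of the additional coordinates}

\begin{proof}[Proof of Theorem \ref{theorem lift}]
Let $f$ be as in Lemma \ref{lemma generic}. If $m>2n$, the sets in (2) and (3) are empty, which proves the first claim. Now let $m\le2n$. For $n=m=1$ we take $g(x)=x$, and we exclude this case from here on.

{\bf Step 1.} We first record the numerical consequences of the choice of $q$. We have
\begin{equation}\label{eq double}
2n-m\le2q-1.
\end{equation}
With $e=m-n\geq0$, this reads $n\le2q-1+e$. Hence for $i\geq1$
\begin{equation}\label{eq kernel}
n-i(m-n+i)\le2q-1-i^2-(i-1)e\le2(q-i).
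\end{equation}
In particular $\dim\ker df_x\le q$ for all $x$.

If $q\geq2$, set $E=\emptyset$. If $q=1$, let $E\subset\C^m$ be the set of points with at least three preimages. In this case $m\geq2n-1$ and $(n,m)\neq(1,1)$, so $3n-2m\le0$ and $E$ is finite.

{\bf Step 2.} Let $V$ be the vector space of polynomial maps $\C^n\to\C^q$ of degree at most $2d^n-1$. The values and first derivatives of $p\in V$ can be prescribed freely at any $r\le d^n$ distinct points. Indeed, to prescribe them at one point and make them vanish at the others, multiply an affine map by the squares of $r-1$ affine functions, each vanishing at one of the other points but not at the first.

Call $p\in V$ \emph{good at} $y\in\C^m$ if $p$ is injective on $f^{-1}(y)$ and $dp_x$ is injective on $\ker df_x$ for all $x\in f^{-1}(y)$. For fixed $y$, the good maps form a non-empty Zariski open subset of $V$. We can therefore choose $p_0\in V$ which is good at all points of $E$. Choose polynomials $h_1,\dots,h_s$ on $\C^m$ with common zero set $E$, and define
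\[
p_{y,b}=p_0+\sum_{l=1}^sh_l(y)\,b_l,\qquad Z=\{(y,b)\in\C^m\times V^s:p_{y,b}\text{ is good at }y\}.
\]

The set $Z$ is open. To see this, let $p_\nu$ fail to be good at $y_\nu$, with $p_\nu\to p$ and $y_\nu\to y$. Along a subsequence, one of the following holds for all $\nu$:
\begin{itemize}
\item there are $x_\nu\neq x_\nu'$ in $f^{-1}(y_\nu)$ with $p_\nu(x_\nu)=p_\nu(x'_\nu)$;
\item there are $x_\nu\in f^{-1}(y_\nu)$ and a unit vector $v_\nu$ annihilated by both $df$ and $dp_\nu$ at $x_\nu$.
\end{itemize}
Since $f$ is proper, we may assume that these points and vectors converge. Their limits show that $p$ is not good at $y$, unless $x_\nu$ and $x'_\nu$ have the same limit $x$. In that case, any limit point of $(x_\nu-x'_\nu)/|x_\nu-x'_\nu|$ is annihilated by $df_x$ and $dp_x$, so again $p$ is not good at $y$. It follows that $Z\to\C^m$ is a holomorphic submersion. Its fibres are non-empty.

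{\bf Step 3.} We construct algebraic subvarieties $Y_j\subseteq\C^m$ of dimension at most $j$ by descending induction, starting from $Y_m=\C^m$. Let $j\geq1$. By generic smoothness, the finite map of reduced varieties $f^{-1}(Y_j)\to Y_j$ is an unramified covering, possibly with no sheets, outside a subvariety of dimension less than $j$. After enlarging this subvariety, we may assume that its complement in $Y_j$ is smooth of pure dimension $j$ or empty, that the rank of $df_x:\C^n\to\C^m$ is locally constant on the covering, and that the subvariety contains $E$. We take it as $Y_{j-1}$.

The points of $E$ are components of $Y_0$, and the fibre of $Z$ over each of them is the vector space $V^s$. Let $S$ be any other component of some $Y_j\setminus Y_{j-1}$. Locally on $S$, the fibre $f^{-1}(y)$ consists of distinct points $x_1(y),\dots,x_r(y)$ which depend holomorphically on $y$. The kernels of $df$ at these points form holomorphic vector bundles of ranks $i_1,\dots,i_r$, for which we choose local frames. By Step 2, the map
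\[
b\mapsto\Big(p_{y,b}(x_k(y)),\;\; d(p_{y,b})_{x_k(y)}\big|_{\ker df_{x_k(y)}}\Big)_{k=1}^r
\]
is a surjective affine map which depends holomorphically on $y$. Adjoining a suitable fixed linear map $V^s\to\C^a$ makes it an affine isomorphism for all $y$ near a given point. Hence $Z$ is a holomorphic fibre bundle over $S$ with fibre
\[
M_S=\C^a\times\Conf_r(\C^q)\times\prod_{k=1}^r\Mono(i_k,q).
\]

{\bf Step 4.} The manifold $M_S$ is Oka, since $q\geq2$ or $r\le2$ by the choice of $E$. If $r\geq2$, then $\dim S\le2q-1$ by Lemma \ref{lemma generic}(2) and \eqref{eq double}. If $i_k\geq1$, then $\dim S\le2(q-i_k)$ by Lemma \ref{lemma generic}(3) and \eqref{eq kernel}. Thus the homotopy groups of every factor of $M_S$ vanish in degrees below $\dim S$.

The stratified Oka principle yields a holomorphic section $y\mapsto(y,b(y))$ of $Z$. Set
\[
g(x)=p_{f(x),\,b(f(x))}(x).
\]
On the fibre $f^{-1}(y)$, the map $g$ agrees with $p_{y,b(y)}$, so $(f,g)$ is injective. For $x\in f^{-1}(y)$, the chain rule shows that $dg_x$ agrees with $d(p_{y,b(y)})_x$ on $\ker df_x$, so $(f,g)$ is an immersion. It is proper because $f$ is.
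\end{proof}

\section{Proof of Theorem \ref{theorem lower}: Lower bounds}\label{section lower}

\subsection{Two lemmas on odd maps}

Chu and Weinkove \cite{CW} bound the width of monotone real networks by applying a parity argument to the differences $F(x)-F(y)$ over a product of a sphere and a disc. We use the same device. They obtain the sphere from a codimension-one immersion of real projective space, which exists in only five dimensions. We obtain it in all dimensions from the Lefschetz theorem, and we add an argument for activations which are not injective. The use of differentials in the last case is related to Hwang's lower bounds in the $C^1$-norm \cite{HwangC1}.

Let $D^M\subset\R^M$ be the closed unit ball. A map $\xi$ on $S^k\times D^M$, or on its boundary $T=S^k\times S^{M-1}$, is called \emph{odd} if $\xi(-u,-v)=-\xi(u,v)$. A space is $(-1)$-connected if it is non-empty.

\begin{lemma}\label{lemma borsuk}
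Let $P\geq M$ and let $\xi:S^k\times D^M\to\R^P\setminus\{0\}$ be continuous and odd. Suppose that $\xi|_T$ is homotopic to $(u,v)\mapsto(v,0)$ through odd maps into $\R^P\setminus\{0\}$. Then $P\geq k+M+1$.
\end{lemma}

\begin{proof}
The sphere $S^{k+M}$ decomposes, compatibly with the antipodal map, as
\[
(S^k\times D^M)\;\cup\;(T\times[0,1])\;\cup\;(D^{k+1}\times S^{M-1}).
\]
Use $\xi$ on the first piece, the homotopy on the second and $(u,v)\mapsto(v,0)$ on the third. This gives a continuous odd map $S^{k+M}\to\R^P\setminus\{0\}$, and $P>k+M$ by the Borsuk--Ulam theorem.
\end{proof}

\begin{lemma}\label{lemma tube}
Let $\tau$ be an orthogonal involution of a Euclidean space, $U$ a $\tau$-invariant open subset, and $\Psi:U\to\R^M$ a smooth map with $\Psi\circ\tau=-\Psi$. Suppose that $0$ is a regular value and that $\Psi^{-1}(0)$ is $(k-1)$-connected, where $k\geq0$. Then there are $\delta>0$ and a continuous map $\phi:S^k\times D^M\to U$ with
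\[
\phi(-u,-v)=\tau\phi(u,v),\qquad|\Psi(\phi(u,v))-\delta v|\le\delta/4.
\]
\end{lemma}

\begin{proof}
There is a continuous map $a:S^k\to\Psi^{-1}(0)$ with $a(-u)=\tau a(u)$. It is built on $S^0\subset S^1\subset\dots\subset S^k$ by extending over one hemisphere, which the connectivity permits, and using the symmetry on the other. On $\Psi^{-1}(0)$, the right inverse $R=d\Psi^{\top}(d\Psi\,d\Psi^{\top})^{-1}$ of $d\Psi$ is continuous and satisfies $R(\tau z)=-\tau R(z)$. Set
\[
\phi(u,v)=a(u)+\delta\,R(a(u))\,v.
\]
This map has the required symmetry. For small $\delta$ it takes values in $U$, and $\Psi(\phi(u,v))=\delta v+O(\delta^2)$ uniformly.
\end{proof}

\subsection{The target map}

The next statement is the case of finite fibres in \cite[Part II, Section 1.2]{GM}.

\begin{theorem*}[Lefschetz theorem of Goresky and MacPherson]
Let $X$ be a smooth connected quasi-projective complex variety of dimension $d$, and let $p:X\to\CP^N$ be an algebraic map with finite fibres, not necessarily proper. For a generic linear subspace $H$ of codimension $c\le d$, the inclusion $p^{-1}(H)\to X$ induces a bijection on $\pi_i$ for $i<d-c$ and a surjection for $i=d-c$.
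\end{theorem*}

For a polynomial map $f:\C^n\to\C^m$, consider the following open subsets of $\C^{2n}$, involutions and maps:
\begin{align*}
U_1&=\{(x,y):x\neq y\},&\tau_1(x,y)&=(y,x),&\Psi_1(x,y)&=f(x)-f(y),\\
U_2&=\{(x,\eta):\eta\neq0\},&\tau_2(x,\eta)&=(x,-\eta),&\Psi_2(x,\eta)&=df_x\,\eta.
\end{align*}

\begin{lemma}\label{lemma lefschetz}
Let $1\le m\le2n$. For almost every $f$ of degree at most three with $f(0)=0$, zero is a regular value of $\Psi_1$ and $\Psi_2$, and $\Psi_1^{-1}(0)$ is $(2n-m-1)$-connected. If $m<2n$, then also $\Psi_2^{-1}(0)$ is $(2n-m-2)$-connected.
\end{lemma}

\begin{proof}
At each point of $U_i$, the value of $\Psi_i$ is a surjective linear function of $f$. The statement on regular values thus follows from parametric transversality.

Let $\mathcal P$ be the space of polynomials of degree at most three on $\C^n$ modulo constants. A pair $(x,y)\in U_1$ determines the non-zero functional $Q\mapsto Q(x)-Q(y)$ on $\mathcal P$. This defines an algebraic map $p$ from $U_1$ to the projective space of $\mathcal P^*$. We claim that its fibres are finite. Suppose that the functional of $(s+u,s-u)$ is $c$ times that of $(s'+u',s'-u')$. Testing with all linear forms $\ell$ gives $u=cu'$. Testing with $\ell^2$ gives $\ell(s)\ell(u)=\ell(s')\ell(u)$ for all $\ell$, so $s=s'$. Testing with $(\ell-\ell(s))^3$ gives $c^3=c$, so $c=\pm1$. This proves the claim.

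The components of a generic $f$ cut out a generic linear subspace $H$ of codimension $m$, and $\Psi_1^{-1}(0)=p^{-1}(H)$. The variety $U_1$ has dimension $2n$ and is homotopy equivalent to $S^{2n-1}$, hence $(2n-2)$-connected. The Lefschetz theorem gives the assertion on $\Psi_1$.

Similarly, the functionals $Q\mapsto dQ_x\,\eta$ define an algebraic map on $\C^n\times\CP^{n-1}$, and testing with $\ell$ and $\ell^2$ shows that it is injective. By the Lefschetz theorem, the inclusion of $\{(x,[\eta]):df_x\,\eta=0\}$ into $\C^n\times\CP^{n-1}$ is $(2n-1-m)$-connected. Passing to preimages under the fibre bundle $U_2\to\C^n\times\CP^{n-1}$ preserves this property. As $U_2$ is also homotopy equivalent to $S^{2n-1}$, the assertion on $\Psi_2$ follows.
\end{proof}

\subsection{Following pairs of points through a network}

\begin{proof}[Proof of Theorem \ref{theorem lower}]
{\bf Step 1.} Choose $f$ as in Lemma \ref{lemma lefschetz}. We may also assume that its components are linearly independent, and that so are the derivatives $\partial_1f,\dots,\partial_nf$. Both conditions are generic, the first because $\dim\mathcal P\geq3n\geq m$.

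Identify $\C^m$ with $\R^M$ for $M=2m$. Lemma \ref{lemma tube} gives $\phi_1$ and $\delta_1$ for $\Psi_1$, with $k_1=2n-m$. If $m$ is odd, it also gives $\phi_2$ and $\delta_2$ for $\Psi_2$, with $k_2=2n-m-1$. Let $K$ be a closed ball whose interior contains the images of both $\C^n$-components of these maps. We choose $\eps\le\delta_1/4$ so small that the following two statements hold.

First, if $m$ is odd and $N$ is holomorphic near $K$ with $\sup_K|f-N|<\eps$, then
\begin{equation}\label{eq cauchy}
|dN_x\,\eta-df_x\,\eta|\le\delta_2/4\qquad\text{for all }(x,\eta)\text{ in the image of }\phi_2.
\end{equation}
This holds for small $\eps$ by Cauchy's estimates.

Second, every network within $\eps$ of $f$ on $K$ has width at least $\max\{n,m\}$. Indeed, a network of width less than $n$ is constant along some unit direction, and a network of width less than $m$ is constant after composition with some unit covector. By compactness of the unit spheres, both properties pass to uniform limits, and $f$ has neither.

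{\bf Step 2.} Let $N$ be a network of width $w$ with $\sup_K|f-N|<\eps$. By adding neurons with zero weights and a bias in $\Omega$, we give every hidden layer width $w$. We then perturb the weights so that all the linear parts in \eqref{eq network} have maximal rank. If the perturbation is small, $N$ remains defined on $K$ and its error remains below $\eps$. Since $w\geq\max\{n,m\}$, we can write
\[
N=\pi\circ F,\qquad F=B_L\circ\sigma\circ\dots\circ\sigma\circ B_0\circ\iota,
\]
where $\iota:\C^n\to\C^w$ and $\pi:\C^w\to\C^m$ are the coordinate inclusion and projection, and the $B_\ell$ are affine automorphisms of $\C^w$. Applying $\sigma$ to one coordinate at a time, we obtain maps
\[
\iota=F_0,\;F_1,\;\dots,\;F_J=F:K\to\C^w.
\]
Each arises from its predecessor either by an affine automorphism or by applying $\sigma$ to a single coordinate. Define odd maps on $S^{k_1}\times D^M$ by
\[
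\xi_j(u,v)=F_j(x)-F_j(y),\qquad(x,y)=\phi_1(u,v).
\]

On the boundary $T$ we have $|\pi\xi_J(u,v)-\delta_1v|\le\delta_1/4+2\eps<\delta_1$. Thus the straight line homotopy from $\xi_J|_T$ to $(v,0)$ avoids zero. Two points which are identified by some $F_j$ are also identified by $F_J$, so none of the maps $\xi_j$ vanishes on $T$.

{\bf Step 3.} We claim that $(\xi_j,0)|_T$ and $(\xi_{j+1},0)|_T$ are homotopic through odd maps into $\C^{w+1}\setminus\{0\}$. For an affine step, $\xi_{j+1}=B\xi_j$ with $B\in GL_w(\C)$, and the claim holds because this group is path connected. For an activation step, say in the first coordinate, $\xi_j=(\alpha,\beta)$ and $\xi_{j+1}=(\alpha',\beta)$ share the component $\beta:T\to\C^{w-1}$. We concatenate the straight line homotopies
\[
(\alpha,\beta,0)\;\longrightarrow\;(\alpha,\beta,\alpha')\;\longrightarrow\;(\alpha',\beta,\alpha')\;\longrightarrow\;(\alpha',\beta,0).
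\]
At each moment, the vector contains either $(\alpha,\beta)$ or $(\alpha',\beta)$ among its entries, so it is non-zero. This proves the claim. The extra coordinate is empty again after each step, which is why the depth plays no role.

The map $\xi_0=\iota(x-y)$ has no zero on all of $S^{k_1}\times D^M$. Lemma \ref{lemma borsuk}, applied to $(\xi_0,0)$, gives
\[
2w+2\geq k_1+M+1=2n+m+1.
\]
Since $w$ is an integer, $w\geq n+\lfloor m/2\rfloor$.

{\bf Step 4.} If $\sigma$ is injective, then so is $F$. Hence $\xi_J$ itself has no zero on $S^{k_1}\times D^M$. By Step 2 and Lemma \ref{lemma borsuk}, we have $2w\geq2n+m+1$, that is, $w\geq n+\lfloor m/2\rfloor+1$.

{\bf Step 5.} Suppose finally that $\sigma$ is holomorphic, $\sigma'$ has no zeros and $m$ is odd. Then $F$ is an immersion, so the odd map
\[
\xi(u,v)=dF_x\,\eta,\qquad(x,\eta)=\phi_2(u,v),
\]
has no zero on $S^{k_2}\times D^M$. By \eqref{eq cauchy} we have $|\pi\xi(u,v)-\delta_2v|\le\delta_2/2$. On the boundary, the straight line homotopy to $(v,0)$ therefore avoids zero. Lemma \ref{lemma borsuk} gives $2w\geq k_2+M+1=2n+m$. As $m$ is odd, this means $w\geq n+\lfloor m/2\rfloor+1$.
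\end{proof}

The same proofs apply in continuous time. A \emph{holomorphic augmented neural ODE} (cf.\ \cite{DDT}) of state dimension $w$ is a map $A_1\circ\Phi\circ A_0$. Here $A_0$ and $A_1$ are affine, and $\Phi$ is the time-one map of an entire time-dependent vector field on $\C^w$ whose trajectories exist for all inputs under consideration.

\begin{corollary}
Let $n\le m$. The least state dimension in which holomorphic augmented neural ODEs approximate every entire map $\C^n\to\C^m$ on every compact set is $\max\{m,\;n+\lfloor m/2\rfloor+1\}$.
\end{corollary}

\begin{proof}
The proof of Theorem \ref{theorem flows} represents every proper embedding exactly in this form, so Theorem \ref{theorem lift} gives the upper bound. The state dimension must be at least $m$, since otherwise the image lies in an affine hyperplane. If $m\le2n$, perturb $A_0$ and $A_1$ to have maximal rank. As $\Phi$ is injective, the map is then $\pi\circ F$ for an injective continuous $F:K\to\C^w$, and Step 4 above applies.
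\end{proof}

\section{Conclusion and Further Directions}

A holomorphic network with $n$ inputs and $m$ outputs, $n\le m\le 2n$, needs one neuron per input and half a neuron per output in order to be universal. The choice of a non-affine activation affects the answer by at most one neuron. Even a non-holomorphic activation saves at most one neuron on holomorphic targets. Three questions are not resolved here.

\begin{enumerate}
\item Outside cases (a) and (b), we do not decide between the two values in Theorem \ref{theorem main}. This concerns e.g.\ $\sigma(z)=z^2$, or $\exp$ with even $m$. The answer can depend on the activation. Birkhoff \cite{Bir} constructed an entire function $\sigma$ whose translates are dense among all entire functions. It satisfies $w_\sigma(1,1)=1$, whereas $w_{\exp}(1,1)=2$.

\item For $m<n$ the fibres of $f$ have positive dimension, and Section \ref{section lift} does not apply directly. Theorem \ref{theorem lower} still holds, and we can either embed by the graph of $f$ or pad the output to dimension $n$. This gives
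\[
n+\lfloor m/2\rfloor\;\le\; w_\sigma(n,m)\;\le\; n+\min\{m,\;\lfloor n/2\rfloor+1\}.
\]
The bounds differ by one for $m\le2$, and $w_\sigma(n,1)=n+1$ if $\sigma'$ has no zeros. For $3\le m<n$ a larger gap remains in general.

\item The additional coordinates in Theorem \ref{theorem lift} come from an existence theorem. We obtain no estimate on the depth or on the size of the weights at the minimal width.
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lemma generic}}\label{appendix generic}

For generic $f$, the homogeneous parts of degree $d$ of the first $n$ components have no common zero other than the origin. Then $f$ is a finite morphism, and $|f(x)|\geq c|x|^d$ for some $c>0$ and all large $x$. By B\'ezout's theorem, its fibres have at most $d^n$ points. This proves (1).

Let $W$ be the vector space of all polynomial maps $\C^n\to\C^m$ of degree at most $d$. Since $d\geq2$, the values of $f\in W$ at $r\le3$ distinct points can be prescribed freely. The incidence variety
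\[
\{(f,x_1,\dots,x_r)\in W\times\Conf_r(\C^n):f(x_1)=\dots=f(x_r)\}
\]
therefore has dimension $\dim W+rn-(r-1)m$. The generic fibre of its projection to $W$ is empty or has dimension at most $rn-(r-1)m$, which proves (2).

For each $x$, the map $f\mapsto df_x$ from $W$ to $\C^{m\times n}$ is linear and surjective. The matrices of rank $n-i$ form a locally closed subvariety of codimension $i(m-n+i)$. Hence $\{(f,x):\dim\ker df_x=i\}$ has dimension $\dim W+n-i(m-n+i)$, and (3) follows in the same way. \qed

\end{document}
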